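\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Rbar}{\overline{\mathbb R}}
\newcommand{\Rs}{R^{\mathrm{slice}}}
\newcommand{\Rd}{R^{\mathrm{dep}}}

\title{Pruned-Union Conformal Risk Control:\\
Exact Validity, Tight Deployed Risk, and Optimal Reconciliation}
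\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibrating one prediction set per group and deploying their union controls
the risk of every group, but can leave a constant fraction of each risk budget
unused. We remove this reconciliation gap by randomly pruning the union. The
pruned set is always contained in the union and is exactly valid under the same
assumptions, for arbitrary overlapping, label-dependent groups and bounded
monotone losses.

For i.i.d.\ data and any group that the other groups do not make redundant, the
two-sided bound of conformal risk control (CRC) then holds for the
\emph{deployed} risk, with the same leading constant and no dependence on the
number of groups. When no group is redundant, the gap can be made exponentially
small in the sample size, and no procedure achieves a faster order.

We also give a version without sample splitting, and a version whose thresholds
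converge to population equilibria, at which each group either meets its target
with equality or contributes no labels.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Under a structured loss, labels admitted for one group can lower the loss of
another. \citet{aldirawi2026group} calibrate a restricted set, or \emph{slice},
within each group and prove that the union of the slices is exactly valid. Their
two-sided $O(1/n)$ bound applies to the risk of a slice. The risk of the deployed
union can stay a constant below its target, even for disjoint groups. Their
direct alternative calibrates the deployed loss, but uses one cutoff, set by the
most demanding group. We ask whether the two-sided bound can be obtained for the
deployed risk of all groups at once, without enlarging the union and without
giving up exact validity.

\paragraph{Related work.}
CRC and its marginal two-sided bound are due to
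\citet{angelopoulos2024conformal}. For coverage, calibration within cells is
studied by \citet{vovk2012conditional}, and conservative combination of
overlapping groups by \citet{barber2021limits}. Tight coverage for overlapping
groups follows from quantile regression
\citep{gibbs2025conditional,bairaktari2025kandinsky}, and
\citet{blot2025adaptive} adapt that construction to monotone losses. These
arguments use the optimality conditions of a convex objective, which is available
because each observation's loss depends on one scalar threshold. Here it may
depend on all the group thresholds.

For several risks, \citet{joshi2025multirisk} prove $O(1/n)$ tightness in a
sequential model where the $j$th risk involves only the first $j$ thresholds.
\citet{angelopoulos2026nonmonotonic} treats multidimensional parameters under a
stability condition. Closest in aim is the recertification method of
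\citet{bai2026uniform}, which improves a valid controller pointwise by spending
its unused budget on each hypothetical augmented sample, and yields admissibility
for convex losses. Our concern is a rate at which each group's budget is
exhausted, under arbitrary coupling and without convexity.

Several of our tools are borrowed. Steering prediction sets by accumulated error
is the idea of adaptive conformal inference \citep{gibbs2021adaptive} and its
extensions to several risks or groups
\citep{feldman2023online,ramalingam2025noregret}. Deploying a random iterate is an
online-to-batch conversion; see \citet{cesabianchi2004generalization}. Leaving a
safe baseline only when accumulated gains cover the worst outcome is the principle
of conservative bandits \citep{wu2016conservative}. We take each group's own slice
as its baseline, which makes the baseline safe on every observation, and we taper
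the weights so that almost none of the gain remains unspent.

\paragraph{Contributions.}
We give a family of pruning procedures, each contained in the union and exactly
valid under exchangeability (Theorem~\ref{thm:validity}). Our main result,
Theorem~\ref{thm:main}, bounds the remaining gap for every i.i.d.\ law, with no
dependence on the number of groups or their overlap. For a non-redundant group,
setting aside $\lceil\log^3n\rceil$ observations reduces the gap to $O(n^{-2})$.
The restricted-risk sandwich of \citet[Theorem~2.3]{aldirawi2026group} therefore
extends to the deployed risk (Corollary~\ref{cor:sandwich}). No shape fitting,
threshold alignment, or smoothness is needed.

When all groups are non-redundant, we attain a gap of $e^{-\Omega(n)}$ and prove a
lower bound of $e^{-O(n)}$ for all procedures. Without setting any data aside, we
obtain a valid subset of the full-sample union whose shortfall is $O(1/n)$ at
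almost every target, for finite labels and atomless scores. Finally, we weaken
non-redundancy to a condition on population equilibria, using a procedure whose
randomization vanishes when the equilibrium is unique.

Section~\ref{sec:pruning} introduces pruning and proves the deployed-risk
sandwich. Section~\ref{sec:rate} determines the optimal order of the gap,
Section~\ref{sec:nosplit} removes sample splitting, and
Section~\ref{sec:equilibrium} treats equilibrium pruning.
Section~\ref{sec:example} works through an ordinal model, and
Section~\ref{sec:conclusion} closes with open questions.

\section{Pruned-union conformal risk control}
\label{sec:pruning}

We record how much loss each group saves through the other groups' labels, and let
it spend these savings by lowering its own threshold.

\subsection{Setup and construction}

Let $Z_i=(X_i,Y_i)$, $i\le n+1$, be exchangeable, with $Z_{n+1}$ the test pair.
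Fix groups $G_1,\ldots,G_m\subseteq\mathcal X\times\cY$ with
$p_j=\PP(Z_1\in G_j)>0$, a real-valued score $s$, and a loss
$\ell:2^{\cY}\times\cY\to[0,B]$ that does not increase when its set argument
grows. An independently fitted shape can be absorbed into $s$. For $u\in\Rbar$
and $t\in\Rbar^m$, define
\[
 \cC_{j,u}(x)=\{y:(x,y)\in G_j,\ s(x,y)\le u\},
 \qquad
 \cC_t(x)=\bigcup_{j=1}^m\cC_{j,t_j}(x).
\]
Thus $t_j=-\infty$ deletes slice $j$. For $z=(x,y)$, write
$L_j(z;u)=\ell(\cC_{j,u}(x),y)$ and $L(z;t)=\ell(\cC_t(x),y)$, both taken to be
jointly measurable.

We keep the assumptions of \citet[Theorem~4.1]{aldirawi2026group} throughout.
The threshold domain $\Lambda\subseteq\Rbar$ is closed, with endpoints
$\lambda_{\min}<\lambda_{\max}$. The targets satisfy $0<\alpha_j<B_j\le B$.
Almost surely on $G_j$, the path $L_j(Z;\cdot)$ is right-continuous and at most
$B_j$ on $\Lambda$, and $L_j(Z;\lambda_{\max})\le\alpha_j$.

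Call $Z_1,\ldots,Z_r$ the \emph{audit fold} and $Z_{r+1},\ldots,Z_n$ the
\emph{correction fold}. Let $\mathcal I_j$ index the correction observations in
$G_j$, and put $n_j=|\mathcal I_j|$. The union is $\cC_{\hat t}$, where
\begin{equation}
 \hat t_j=\inf\Bigl\{u\in\Lambda:
 \sum_{i\in\mathcal I_j}L_j(Z_i;u)+B_j\le(n_j+1)\alpha_j\Bigr\},
 \qquad\inf\varnothing=\lambda_{\max}.
 \label{eq:union}
\end{equation}
Let $\Rs_j=\E[L_j(Z_{n+1};\hat t_j)\mid Z_{n+1}\in G_j]$. We use two results of
\citet[Theorems~2.2 and~2.3, applied to overlapping groups in their
Section~4]{aldirawi2026group}. First, $\Rs_j\le\alpha_j$. Second, if also
$L_j(Z;\lambda_{\min})\ge\alpha_j$ almost surely on $G_j$, then
\begin{equation}
 \Rs_j\ge\alpha_j-A_j,\qquad
 A_j:=\E\Bigl[\frac{B_j+\mathfrak J_j}{n_j+1}\Bigm|Z_{n+1}\in G_j\Bigr].
 \label{eq:slice-sandwich}
\end{equation}
Here $\mathfrak J_j$ is the largest downward jump on $\Lambda$ of
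$\sum_{i\in\mathcal I_j\cup\{n+1\}}L_j(Z_i;\cdot)$. It is at most $B_j$ when no
two of these paths jump at the same threshold.

Define the \emph{saving} of group $j$ at $z$ under thresholds $t$ by
\begin{equation}
 d_j(z;t)=\one\{z\in G_j\}\,\frac{L_j(z;\hat t_j)-L(z;t)}{B}\in[-1,1].
 \label{eq:saving}
\end{equation}
By monotonicity, whatever the other coordinates of $t$ are,
\begin{equation}
 t_j=\hat t_j\quad\Longrightarrow\quad d_j(z;t)\ge0\ \text{ for every }z.
 \label{eq:safe}
\end{equation}

Algorithm~\ref{alg:prune} distributes one unit of probability over threshold
vectors. Before step $k$, the mass $W_k$ is still unassigned and group $j$ holds
a balance $Q_{j,k}$. A \emph{pruning policy} chooses a weight $w_k\in[0,W_k]$ and
a vector $t^{(k)}\le\hat t$, as measurable functions of the correction fold and
$Z_1,\ldots,Z_{k-1}$, subject to
\begin{equation}
 t^{(k)}_j=\hat t_j\quad\text{whenever}\quad Q_{j,k}<w_k.
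 \label{eq:lock}
\end{equation}
The simplest choice of thresholds is the \emph{switching rule}, which sets
$t^{(k)}_j=-\infty$ whenever $Q_{j,k}\ge w_k$. It needs $m+1$ loss evaluations
per step.

\begin{algorithm}[t]
\caption{Pruned-union CRC}
\label{alg:prune}
\begin{algorithmic}[1]
\Require Thresholds $\hat t$; audit observations $Z_1,\ldots,Z_r$; a pruning policy.
\Statex \emph{Calibration.}
\State $W_1\gets1$, and $Q_{j,1}\gets0$ for all $j$.
\For{$k=1,\ldots,r$}
  \State Choose $w_k$ and $t^{(k)}$ by the policy; set $W_{k+1}\gets W_k-w_k$.
  \State $Q_{j,k+1}\gets Q_{j,k}+w_k\,d_j(Z_k;t^{(k)})$ for all $j$.
\EndFor
\State $t^{(r+1)}\gets\hat t$.
\Statex \emph{Deployment.}
\State Draw $U\sim\mathrm{Unif}(0,1)$ independently of the data.
\State $\tau\gets\min\{k\le r:W_{k+1}<U\}$, or $\tau\gets r+1$ if there is no such $k$.
\State \Return $\cC_{\tilde t}$, where $\tilde t=t^{(\tau)}$.
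\end{algorithmic}
\end{algorithm}

For the procedure under discussion, $\Rd_j$ denotes the expected test loss given
$Z_{n+1}\in G_j$, averaged over the data and $U$. Its \emph{reconciliation gap} is
$\Delta_j=\Rs_j-\Rd_j$.

\subsection{Finite-sample validity}

\begin{theorem}
\label{thm:validity}
For every pruning policy, $\cC_{\tilde t}(x)\subseteq\cC_{\hat t}(x)$ for all $x$,
all balances are nonnegative, and
\begin{equation}
 \frac{p_j\Delta_j}{B}
 =\E[Q_{j,r+1}]+\E\bigl[W_{r+1}\,d_j(Z_{n+1};\hat t)\bigr]\ge0.
 \label{eq:identity}
\end{equation}
In particular, $\Rd_j\le\Rs_j\le\alpha_j$ for every $j$.
\end{theorem}

\begin{proof}
Containment follows from $\tilde t\le\hat t$. If $Q_{j,k}<w_k$, the balance does
not decrease, by \eqref{eq:safe} and \eqref{eq:lock}. Otherwise it decreases by at
most $w_k\le Q_{j,k}$. Hence it stays nonnegative.

Given the data, $\tau=k$ has probability $w_k$ for $k\le r$, and $\tau=r+1$ has
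probability $W_{r+1}$. Therefore
\[
 \frac{p_j\Delta_j}{B}=\E\,d_j(Z_{n+1};\tilde t)
 =\sum_{k=1}^r\E\bigl[w_k\,d_j(Z_{n+1};t^{(k)})\bigr]
 +\E\bigl[W_{r+1}\,d_j(Z_{n+1};\hat t)\bigr].
\]
Swapping $Z_k$ with $Z_{n+1}$ preserves the joint law and leaves
$(\hat t,w_k,t^{(k)})$ unchanged. The $k$th summand thus equals
$\E[w_k\,d_j(Z_k;t^{(k)})]$, and the sum is $\E[Q_{j,r+1}]$. The last term is
nonnegative by \eqref{eq:safe}.
\end{proof}

\subsection{Finite-sample tightness}

By \eqref{eq:identity}, closing the gap means ending with little balance and
little unassigned mass. Geometric weights achieve both. For fixed arguments, write
\[
 \rho_j(u)=\E[L_j(Z;u)\mid Z\in G_j],\qquad R_j(t)=\E[L(Z;t)\mid Z\in G_j].
\]

\begin{theorem}
\label{thm:main}
Suppose the observations are i.i.d. Use the switching rule with $w_k=qW_k$, where
$0<q\le1/2$. Then, for every $j$ and every $\kappa\in(0,1]$,
\begin{equation}
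\begin{split}
 0\le\Delta_j\le{}&
 \E\Bigl[\bigl(\rho_j(\hat t_j)+\kappa B-R_j(\tilde t)\bigr)_+
 \one\{\tilde t_j=-\infty\}\Bigr]\\
 &+2Be^{-qr}+\frac{2B}{\kappa p_j}\exp\Bigl(-\frac{\kappa^2p_j}{16q}\Bigr).
\end{split}
\label{eq:main}
\end{equation}
\end{theorem}

Appendix~\ref{app:main} gives the proof. The first term in \eqref{eq:main} arises
only when slice $j$ has been deleted entirely and the group's risk is still below
its restricted risk plus $\kappa B$. It is negligible if the group needs its own
slice. Let $t^{[j]}$ have $j$th coordinate $-\infty$ and all other coordinates
$\lambda_{\max}$. Call group $j$ \emph{non-redundant with margin $\kappa>0$} if
\begin{equation}
 R_j(t^{[j]})\ge\alpha_j+2\kappa B.
 \label{eq:nonredundant}
\end{equation}
For example, suppose that missing the true label costs at least one, as under
miscoverage, ordinal distance, and Hamming distance. Then \eqref{eq:nonredundant}
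holds for some $\kappa$ whenever more than a fraction $\alpha_j$ of $G_j$ lies in
no other group. For such losses this includes every partition with $\alpha_j<1$.

\begin{corollary}
\label{cor:sandwich}
In Theorem~\ref{thm:main}, suppose that group $j$ satisfies
\eqref{eq:nonredundant}. Then the first term in \eqref{eq:main} is at most
$Be^{-\kappa^2p_j(n-r)}$. With $r=\lceil\log^3n\rceil$ and $q=2(\log n)/r$, it
follows that $\Delta_j=O(n^{-2})$. If also $L_j(Z;\lambda_{\min})\ge\alpha_j$
almost surely on $G_j$, then
\begin{equation}
 \alpha_j-\E\Bigl[\frac{B_j+\mathfrak J_j}{n_j+1}\Bigm|Z_{n+1}\in G_j\Bigr]
 -O(n^{-2})\ \le\ \Rd_j\ \le\ \alpha_j.
 \label{eq:deployed-sandwich}
\end{equation}
The implied constant depends only on $B$, $\kappa$, and $p_j$.
\end{corollary}

\begin{proof}
We first show that
\begin{equation}
 \PP\{\rho_j(\hat t_j)>\alpha_j+\kappa B\}\le e^{-\kappa^2p_j(n-r)}.
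 \label{eq:tail}
\end{equation}
On this event $\hat t_j\ne\lambda_{\max}$, so $\hat t_j$ is feasible in
\eqref{eq:union}. Hence $n_j\ge1$, and the empirical restricted risk is at most
$\alpha_j$ at some $u$ with $\rho_j(u)>\alpha_j+\kappa B$. For each such $u$,
Hoeffding's inequality bounds the probability of this, given $n_j$, by
$e^{-2\kappa^2n_j}$. The events increase with $u$, so their union obeys the same
bound. Since $n_j$ is binomial and $1-e^{-2\kappa^2}\ge\kappa^2$ for
$\kappa\le1/2$, we obtain \eqref{eq:tail}.

If $\tilde t_j=-\infty$, then $\tilde t\le t^{[j]}$ and
$R_j(\tilde t)\ge\alpha_j+2\kappa B$. The first term in \eqref{eq:main} is
therefore at most $B$ times the probability in \eqref{eq:tail}. For the stated $r$
and $q$, we have $e^{-qr}=n^{-2}$ and $1/q\ge(\log^2n)/2$, so
$\Delta_j=O(n^{-2})$. Now apply \eqref{eq:slice-sandwich}.
\end{proof}

The procedure does not use $\kappa$ or $p_j$, and the other groups may be
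arbitrarily numerous, rare, or redundant. Without tied jumps,
$A_j\le2B_j/\{(n-r+1)p_j\}$, so the audit fold does not affect the leading
constant. The positive lower bounds of \citet[Theorem~4.8]{aldirawi2026group}
concern unions whose slices each meet their targets, a requirement that pruning
drops.

\begin{remark}
\label{rem:redundant}
Some exception for redundant groups is necessary. Let $\cY=\{1,2\}$, with one group
per label, i.i.d.\ data, and $X$ independent of $Y$. Take
$\ell(C,1)=\one\{1\notin C\}$ and $\ell(C,2)=\frac12\one\{C=\varnothing\}$. Every
procedure has $\Rd_2\le\Rd_1/2$. At equal targets, no valid procedure uses more
than half of the second budget.
\end{remark}

\section{The optimal reconciliation rate}
\label{sec:rate}

Optimizing $q$ in \eqref{eq:main} gives a remainder $e^{-\Omega(\sqrt r)}$. The
obstacle is that an early run of large savings can exceed what the remaining mass
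is able to spend. We avoid this by slowing down whenever a balance becomes large.
For $\gamma\in(0,1]$, set
\begin{equation}
 w_k=\frac{\gamma}{18}\min_{j\le m}\Bigl(\frac{\gamma W_k}{2}-Q_{j,k}\Bigr),
 \qquad c=\frac{\gamma^3}{864\,m}.
 \label{eq:adaptive}
\end{equation}
Staking a fixed fraction of the distance to a barrier is familiar from portfolio
insurance \citep{black1992cppi}.

\begin{lemma}
\label{lem:adaptive}
Under the switching rule with weights \eqref{eq:adaptive}, we always have
$0<w_k<W_k$ and $0\le Q_{j,k}\le W_k$. Let $(\cF_k)$ be a filtration such that
$\hat t$ is $\cF_0$-measurable and $Z_k$ is $\cF_k$-measurable. Suppose that, on an
event $\cN\in\cF_0$, for all $j$ and $k\le r$,
\[
 \E[d_j(Z_k;t^{(k)})\mid\cF_{k-1}]\le-\gamma
 \quad\text{whenever }Q_{j,k}\ge w_k.
\]
Then $\E[W_{k+1}\mid\cF_0]\le e^{-ck}$ on $\cN$ for all $k\le r$.
\end{lemma}

\begin{proof}
Suppress the step index and mark updated values with a prime. Put $a=\gamma/2$,
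$M_j=aW-Q_j$, and $u_j=w/M_j$. Initially $M_j=a$. As long as every $M_j$ is
positive, we have $0<u_j\le a/9\le1/18$ and $0<w<W$, and the balances stay
nonnegative as in Theorem~\ref{thm:validity}. Moreover,
\[
 M_j'=M_j(1-x_j),\qquad x_j=u_j(a+d_j),\qquad|x_j|\le\tfrac32u_j.
\]
So every $M_j$ stays positive, which proves the first assertion.

Let $\theta=6/a$ and $V_j=W^\theta/M_j$, and work on $\cN$. We use
$(1-x_j)^{-1}\le1+x_j+2x_j^2$ and $2x_j^2\le au_j/2$. If $Q_j\ge w$, the
conditional mean of $x_j$ is at most $-au_j$. Since $W'\le W$, this gives
\begin{equation}
 \E[V_j'\mid\cF_{k-1}]\le(1-au_j/2)V_j.
 \label{eq:contract}
\end{equation}
If $Q_j<w$, then $aW=M_j+Q_j\le2M_j$, so $w/W\ge au_j/2$ and
$(W'/W)^\theta\le e^{-3u_j}$. Also $(1-x_j)^{-1}\le e^{2u_j}$. Hence
$V_j'\le e^{-u_j}V_j$, and \eqref{eq:contract} holds again.

An index minimizing $M_j$ has $u_j=a/9$ and the largest $V_j$. Thus
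$V=\sum_jV_j$ contracts in conditional mean by the factor $1-a^2/(18m)$.
Initially $V=m/a$, and always $V\ge mW^{\theta-1}/a$. It follows that
$\E[W_{k+1}^{\theta-1}\mid\cF_0]\le e^{-a^2k/(18m)}$. Jensen's inequality and
$a^2/(18m\theta)=c$ complete the proof.
\end{proof}

\begin{theorem}
\label{thm:exponential}
Suppose the observations are i.i.d.\ and every group is non-redundant with margin
$\kappa$. Use the switching rule with weights \eqref{eq:adaptive} and
$\gamma\le\kappa\min_lp_l$. Then, for every $j$,
\[
 0\le\Delta_j\le\frac{2B}{p_j}
 \Bigl(e^{-cr}+\sum_{l=1}^me^{-\kappa^2p_l(n-r)}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $\cF_k$ be generated by the correction fold and $Z_1,\ldots,Z_k$. Let $\cN$ be
the event that $\rho_l(\hat t_l)\le\alpha_l+\kappa B$ for all $l$. On $\cN$, a
group $l$ whose slice is deleted has conditional mean saving at most
$-\kappa p_l\le-\gamma$. By \eqref{eq:identity} and Lemma~\ref{lem:adaptive},
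$p_j\Delta_j/B\le2\,\E W_{r+1}\le2e^{-cr}+2\,\PP(\cN^c)$. Apply \eqref{eq:tail}.
\end{proof}

In this setting $O(\log n)$ audit observations suffice for
\eqref{eq:deployed-sandwich}, while $r=\lfloor n/2\rfloor$ gives
$\Delta_j=e^{-\Omega(n)}$.

\paragraph{A lower bound for arbitrary procedures.}
The exponential order cannot be improved, even by procedures that are not valid or
not contained in the union. We use the link between sampling and polynomial
approximation that also underlies Bernoulli factories \citep{nacu2005fast}.

\begin{prop}
\label{prop:lower}
There is a three-label problem with two disjoint groups, and a family of laws
$(P_\theta)_{\theta\in[0,1]}$ with $p_1=p_2=1/2$ and margin $\kappa=1/4$, such that
every randomized procedure based on $n$ i.i.d.\ observations satisfies
\[
 \sup_{\theta\in[0,1]}\ \max_{j=1,2}\ |\Rs_j-\Rd_j|\ge\tfrac45\,14^{-(n+1)}.
\]
\end{prop}

\begin{proof}
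Take $\cY=\{1,2,3\}$, no features, label groups $\{1,2\}$ and $\{3\}$,
$s\equiv0$, $\Lambda=[-1,0]$, $B_j=B=1$, and $\alpha_j=1/2$. Let
$\ell(C,3)=\one\{3\notin C\}$. Let $\ell(C,1)=\ell(C,2)=1$ if
$\{1,2\}\not\subseteq C$, and otherwise let $\ell(C,1)=0$ and
$\ell(C,2)=\frac14+\frac14\one\{3\notin C\}$. This loss is monotone and satisfies
the endpoint condition. Give the labels probabilities
$((1-\theta)/2,\theta/2,1/2)$. Then $R_j(t^{[j]})=1$. Also $\hat t=(0,0)$ on every
sample, so $(\Rs_1,\Rs_2)=(\theta/2,0)$.

For any procedure $\widehat\cC$, the probability
$\pi(\theta)=\PP_\theta(\{1,2\}\not\subseteq\widehat\cC)$ is a polynomial of degree
at most $n$. Put $g(\theta)=\theta/4-(1-\theta/4)\pi(\theta)$. Then
\[
 \Delta_1=g(\theta)-\tfrac\theta4\,\PP_\theta(\widehat\cC=\{1,2\}),
 \qquad
 \Delta_2=-\PP_\theta(3\notin\widehat\cC),
\]
so $|g|\le\frac54\max_j|\Delta_j|$ on $[0,1]$. The polynomial $g$ has degree at
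most $n+1$, and $g(4)=1$. The extremal property of the Chebyshev polynomial
$T_{n+1}$ gives
$1\le T_{n+1}(7)\max_{[0,1]}|g|\le14^{n+1}\max_{[0,1]}|g|$.
\end{proof}

On this family the minimax reconciliation gap is therefore $e^{-\Theta(n)}$. The
constants in the two exponents do not match.

\section{Pruning without sample splitting}
\label{sec:nosplit}

So far the union has been calibrated on $n-r$ observations. We now improve
pointwise on the union calibrated on all $n$. Assume that $\cY$ is finite and
$\Lambda=\Rbar$, and put
$S_j(u)=\sum_{i\le n}\one\{Z_i\in G_j\}\{L_j(Z_i;u)-\alpha_j\}$. The full-sample
union threshold and a slightly lower threshold are
\[
 \hat t_j=\inf\{u:S_j(u)\le\alpha_j-B_j\},\qquad
 \check t_j=\inf\{u:S_j(u)\le\alpha_j\}.
\]
Call $Z_i$ \emph{unresolved} if
$\cC_{j,\check t_j}(X_i)\ne\cC_{j,\hat t_j}(X_i)$ for some $j$.

\paragraph{The guarded procedure.}
Fix $\gamma\in(0,1/2]$ and $r=\lfloor\gamma(n+1)\rfloor$. Run
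Algorithm~\ref{alg:prune} on $Z_1,\ldots,Z_r$ with the full-sample $\hat t$, the
switching rule, and the weights \eqref{eq:adaptive}. If any of
$Z_1,\ldots,Z_{\tau-1}$ is unresolved, return $\cC_{\hat t}$. Otherwise return
$\cC_{\tilde t}$.

Its tightness depends on two symmetric functions of all $n+1$ observations. Let
$S_j^+$ be $S_j$ with the test observation included, and set
\[
 t_j^-=\inf\{u:S_j^+(u)\le B\},\qquad t_j^+=\inf\{u:S_j^+(u)\le-B\}.
\]
Call $Z_i$ \emph{borderline} if $s(X_i,y)\in[t_j^-,t_j^+]$ for some $j$ and some
$y$ with $(X_i,y)\in G_j$. Let $K$ be the number of borderline observations among
all $n+1$. This count plays the role of the jump size in
\eqref{eq:slice-sandwich}. Let $\cN$ be the event of empirical non-redundancy,
\[
 \frac1{n+1}\sum_{i=1}^{n+1}\one\{Z_i\in G_j\}
 \bigl\{L(Z_i;t^{[j]})-\alpha_j\bigr\}\ge2\gamma B\qquad\text{for all }j.
\]

\begin{theorem}
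\label{thm:nosplit}
The guarded procedure always returns a subset of the full-sample union. Under
exchangeability, for every $j$,
\[
 \alpha_j-\frac{B}{p_j}\Bigl\{\frac{3\,\E K}{c\,(n+1)}+2e^{-cr}+4\,\PP(\cN^c)\Bigr\}
 \ \le\ \Rd_j\ \le\ \alpha_j.
\]
\end{theorem}

\begin{corollary}
\label{cor:nosplit}
Suppose that the observations are i.i.d., each $s(X,y)$ is atomless, every group is
non-redundant with margin $\kappa$, and $\gamma<\kappa\min_lp_l$. Suppose also that
no $\alpha_l$ is a value of $\ell$. Then $0\le\alpha_j-\Rd_j=O(n^{-1/2})$ for all
$j$. The rate is $O(1/n)$ if, for every $l$,
\begin{equation}
 \sum_{y\in\cY}\PP\bigl\{(X,y)\in G_l,\
 |\rho_l(s(X,y))-\alpha_l|\le\varepsilon\bigr\}=O(\varepsilon)
 \qquad(\varepsilon\downarrow0).
 \label{eq:crossing}
\end{equation}
For each law, \eqref{eq:crossing} holds for Lebesgue-almost every $\alpha_l$.
\end{corollary}

Both proofs are in Appendix~\ref{app:nosplit}. The exceptional targets form a null
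set in each coordinate separately, so almost every common target is covered as
well.

\section{Equilibrium pruning}
\label{sec:equilibrium}

The switching rule spends savings by occasionally deleting a whole slice.
Theorem~\ref{thm:validity} also allows policies that lower the thresholds
moderately on almost every draw. Their natural limits are the
\emph{equilibria}
\[
 \cT=\bigl\{t\in\Rbar^m:\ R_j(t)\le\alpha_j\text{ for all }j,
 \text{ with equality whenever }t_j>-\infty\bigr\}.
\]

\paragraph{The equilibrium policy.}
Return to the split of Section~\ref{sec:pruning}, with finite $\cY$ and
$\Lambda=\Rbar$. Choose $r\le n/2$ with $r/\log^2n\to\infty$, and set
\[
 q=\frac{2\log n}{r},\qquad\varepsilon=\frac{4\log n}{\sqrt r},\qquad
 h=\sqrt\varepsilon,\qquad H=q^{-1/2}.
\]
Take $n$ large enough that $q\le1/4$, and use $w_k=qW_k$. At step $k$, call group
$j$ \emph{locked} if $Q_{j,k}<w_k$ and \emph{rich} if $Q_{j,k}\ge Hw_k$. Its
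desired mean saving is $b_j=-h$ if it is rich, and $b_j=0$ otherwise. Let
$\widehat D_j(t)$ be the average of $d_j(\cdot\,;t)$ over the correction fold.
Choose $t^{(k)}=t\le\hat t$ so that $t_j=\hat t_j$ for locked groups and, for every
unlocked group,
\begin{equation}
 \widehat D_j(t)\ge b_j-\varepsilon,
 \qquad\text{and}\qquad
 \widehat D_j(t)\le b_j+\varepsilon\ \text{ unless }t_j=-\infty.
 \label{eq:policy}
\end{equation}
Search each coordinate over $-\infty$, $\hat t_j$, and the correction-fold
candidate scores below $\hat t_j$. Take the lexicographically first solution, or
$\hat t$ if there is none. This is a pruning policy, so it is exactly valid.

\begin{theorem}
\label{thm:equilibrium}
Fix the groups, the loss, and a law under which each $s(X,y)$ is atomless. For
i.i.d.\ observations, the equilibrium policy has the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
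\item The set $\cT$ is nonempty, and every open neighborhood of $\cT$ in $\Rbar^m$
contains $\tilde t$ with probability tending to one.
\item If $t_j>-\infty$ for every $t\in\cT$, then $0\le\Delta_j=O(n^{-2})$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:equilibrium}, requires no differentiability of the
risks and no restriction on how strongly the groups interact. The hypothesis of
(b) follows from \eqref{eq:nonredundant}, but it only concerns the thresholds used
at equilibrium. The constant in (b) depends on the law.

When the equilibrium $t^\star$ is unique, the theorem covers every group. The
thresholds converge in probability to $t^\star$. A group with $t_j^\star>-\infty$
satisfies \eqref{eq:deployed-sandwich} whenever \eqref{eq:slice-sandwich} applies.
The slice of any other group is empty with probability tending to one.

\paragraph{Interpretation and limitations.}
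All our procedures are randomized, and their validity averages over $U$ as well as
the data. The search in \eqref{eq:policy} can take time exponential in $m$.
Tightness requires independence except in Theorem~\ref{thm:nosplit}, and the
numerical constants have not been optimized. Pruning never increases set size, but
we do not claim that it minimizes size among valid procedures.

\section{Numerical illustration}
\label{sec:example}

Consider the model of \citet[Proposition~5.2]{aldirawi2026group}, with $B=4$ and
$\alpha_1=\alpha_2=0.1$. The label is uniform on $\{0,1,2\}$, and the three
candidate scores are independent of it and i.i.d.\ uniform on $[0,1]$. The groups
are $\{0,2\}$ and $\{1,2\}$. The loss is the squared distance to the set, or $4$
for the empty set. No shape is fitted.

An equilibrium must lie in $(0,1)^2$, since $t_j\le0$ gives $R_j\ge1/2$ and
$t_j\ge1$ gives $R_j=0$. Put $u=1-t_1$ and $v=1-t_2$. The risks given $Y=0,1,2$ are
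\[
 u(1+3v),\qquad v\{1+3u\min(u,v)\},\qquad\min(u,v)(1+3v).
\]
At equilibrium the first two agree, which rules out $u>v$. The conditions become
$u=0.1/(1+3v)$ and $v=0.1/(1+3u^2)$. This is a contraction on $[0,0.1]^2$, with
unique solution $(u,v)\approx(0.0772,0.0982)$. In the limit, the union instead has
$4u=v(1+3v)=0.1$, and direct calibration has $u=v$ with $u(1+3u)=0.1$.
Table~\ref{tab:example} compares the three. The tailored offset of
\citet{aldirawi2026group} reaches size $2.675$, so shape fitting remains useful
alongside pruning.

\begin{table}[ht]
\centering
\caption{Population limits in the three-label model, computed from the formulas
above, with the same unshaped score for all methods.}
\label{tab:example}
\begin{tabular}{lccc}
\toprule
Procedure & Group 1 risk & Group 2 risk & Mean size\\
\midrule
Union & 0.031 & 0.056 & 2.869\\
Direct calibration & 0.100 & 0.091 & 2.758\\
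Equilibrium pruning & 0.100 & 0.100 & 2.747\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

Exact validity over overlapping groups does not require a persistent
reconciliation gap. Auditing a few observations lets each non-redundant group give
back the protection it receives from the others, and the two-sided CRC bound then
holds for the set actually deployed. Two questions remain open: whether a
deterministic symmetric rule can attain the same bound, and whether the exponent
in Theorem~\ref{thm:exponential} can be made independent of the number of groups.

\appendix
\bigskip
\noindent\textbf{Appendix organization.}
Appendix~\ref{app:main} proves the main tightness bound.
Appendices~\ref{app:nosplit} and~\ref{app:equilibrium} treat the guarded procedure
and the equilibrium policy.

\section{Geometric weights: proof of Theorem~\ref{thm:main}}
\label{app:main}

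\begin{proof}
Fix $j$, and write $p=p_j$ and $Q_k=Q_{j,k}$. If $\kappa p<8q$, the last term of
\eqref{eq:main} exceeds $2Be^{-1/2}>B$ and there is nothing to prove. Assume
therefore that $8q\le\kappa p$.

Let $\cF_k$ be generated by the correction fold and $Z_1,\ldots,Z_k$, and put
$d_k=d_j(Z_k;t^{(k)})$. By independence,
\[
 \mu_k:=\E[d_k\mid\cF_{k-1}]=\frac pB\bigl\{\rho_j(\hat t_j)-R_j(t^{(k)})\bigr\},
 \qquad\E[d_k^2\mid\cF_{k-1}]\le p.
\]
Define
\[
 I=\sum_{k=1}^rw_k(\mu_k+\kappa p)_+\one\{t_j^{(k)}=-\infty\},
 \qquad
 \Xi_a=\sum_{k=a}^rw_k(d_k-\mu_k).
\]

\emph{The final balance.} We claim that
\begin{equation}
 Q_{r+1}\le I+\kappa pW_{r+1}+\sum_{a=1}^r\bigl(\Xi_a-\kappa pW_a/2\bigr)_+.
 \label{eq:pathwise}
\end{equation}
Let $\sigma$ be the last $k\le r+1$ with $Q_k<qW_k$. It exists because $Q_1=0$. If
$\sigma=r+1$, the claim follows from $q\le\kappa p$. Otherwise
\[
 Q_{\sigma+1}\le2qW_\sigma\le4qW_{\sigma+1}\le\kappa pW_{\sigma+1}/2,
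\]
and slice $j$ is deleted at steps $\sigma+1,\ldots,r$. These steps have total
weight $W_{\sigma+1}-W_{r+1}$. Writing
$d_k=(\mu_k+\kappa p)-\kappa p+(d_k-\mu_k)$ gives
\[
 Q_{r+1}\le\kappa pW_{\sigma+1}/2+I-\kappa p(W_{\sigma+1}-W_{r+1})+\Xi_{\sigma+1}.
\]
Since $\Xi_{r+1}=0$, this proves \eqref{eq:pathwise}.

\emph{The fluctuations.} Fix $a\le r$ and put $\lambda=\kappa/(4qW_a)$, so that
$\lambda w_k\le1$ for $k\ge a$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields
$\E[e^{\lambda w_k(d_k-\mu_k)}\mid\cF_{k-1}]\le e^{\lambda^2w_k^2p}$. The weights
are deterministic and $\sum_{k\ge a}w_k^2\le qW_a^2$. Hence
$\E e^{\lambda\Xi_a}\le e^{\kappa^2p/(16q)}$. Using
$x_+\le e^{\lambda x}/(e\lambda)$, we get
\[
 \E\bigl(\Xi_a-\kappa pW_a/2\bigr)_+
 \le\frac{4w_a}{e\kappa}\exp\Bigl(\frac{\kappa^2p}{16q}-\frac{\kappa^2p}{8q}\Bigr)
 \le\frac{2w_a}{\kappa}\exp\Bigl(-\frac{\kappa^2p}{16q}\Bigr).
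\]

\emph{Conclusion.} The last term of \eqref{eq:identity} is at most $pW_{r+1}$, and
$W_{r+1}=(1-q)^r\le e^{-qr}$. Since $\sum_aw_a\le1$,
\[
 \frac{p\Delta_j}{B}\le\E I+2pe^{-qr}
 +\frac2\kappa\exp\Bigl(-\frac{\kappa^2p}{16q}\Bigr).
\]
Finally, $(B/p)\,\E I$ is the contribution of $\{\tau\le r\}$ to the first term of
\eqref{eq:main}.
\end{proof}

\section{The guarded procedure: validity and tightness}
\label{app:nosplit}

\subsection{Proof of Theorem~\ref{thm:nosplit}}

\begin{proof}
Containment holds by construction. As in the usual CRC argument, introduce the
augmented threshold $t_j^\circ=\inf\{u:S_j^+(u)\le0\}$. The endpoint condition and
right-continuity give $S_j^+(t_j^\circ)\le0$. Since
$-\alpha_j\le S_j^+-S_j\le B_j-\alpha_j$,
\begin{equation}
 t_j^-\le\check t_j\le t_j^\circ\le\hat t_j\le t_j^+.
 \label{eq:bracket}
\end{equation}
In particular, unresolved observations are borderline.

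\emph{An oracle run.} Run Algorithm~\ref{alg:prune} with the same rules and the
same $U$, but with $t^\circ$ in place of $\hat t$ everywhere, including in
\eqref{eq:saving}. Mark its quantities with $\circ$, and let $\ell^\circ$ be its
test loss. As $t^\circ$ is symmetric in all $n+1$ observations, the swap in the
proof of Theorem~\ref{thm:validity} still applies. Together with
$Q_{j,r+1}^\circ\le W_{r+1}^\circ$, it gives
\begin{equation}
 0\le\E\bigl[\one\{Z_{n+1}\in G_j\}
 \{L_j(Z_{n+1};t_j^\circ)-\ell^\circ\}\bigr]\le2B\,\E W_{r+1}^\circ.
 \label{eq:oracle-gap}
\end{equation}
By the same symmetry,
\begin{equation}
 \E\bigl[\one\{Z_{n+1}\in G_j\}\{\alpha_j-L_j(Z_{n+1};t_j^\circ)\}\bigr]
 =-\frac{\E S_j^+(t_j^\circ)}{n+1}\ge0.
 \label{eq:oracle-slice}
\end{equation}
Thus the oracle run is valid.

\emph{Validity.} Let $\nu$ be the first unresolved index in $\{1,\ldots,r\}$, or
$r+1$ if there is none. For $i<\nu$, \eqref{eq:bracket} shows that every slice at
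$X_i$ is the same under $t^\circ$ and $\hat t$. By induction, the two runs use the
same weights and delete the same slices at all steps $k\le\min(\nu,r)$. Hence
$\tau\le\nu$ if and only if $\tau^\circ\le\nu$, and in that case $\tau=\tau^\circ$.
The guarded set then retains the same slices as the oracle set, at thresholds that
are no lower. If $\tau>\nu$, the guarded set is $\cC_{\hat t}$. In both cases it
contains the oracle set, so $\Rd_j\le\alpha_j$.

\emph{Tightness of the oracle run.} Let $\cF_k$ be generated by the multiset of all
$n+1$ observations together with $Z_1,\ldots,Z_k$. Given $\cF_{k-1}$, the
observation $Z_k$ is uniform on the remaining $n+2-k$ elements. Suppose that $\cN$
occurs and the oracle deletes slice $l$ at step $k\le r$. Its threshold vector is
then at most $t^{[l]}$. Because $S_l^+(t_l^\circ)\le0$, the savings of group $l$ at
this vector sum to at most $-2\gamma(n+1)$ over the whole multiset. Removing
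$k-1\le\gamma(n+1)$ terms, each at least $-1$, leaves an average of at most
$-\gamma$. Lemma~\ref{lem:adaptive} therefore gives
\begin{equation}
 \E[W_{k+1}^\circ\mid\cF_0]\le e^{-ck}\quad\text{on }\cN,\qquad k\le r.
 \label{eq:oracle-mass}
\end{equation}
So the expectation in \eqref{eq:oracle-gap} is at most $2B\{e^{-cr}+\PP(\cN^c)\}$.

On $\cN$, the step function $S_j^+$ is positive at $-\infty$. Thus $t_j^\circ$ is
finite and $S_j^+$ is positive just to its left. Only borderline observations can
jump there, so $S_j^+(t_j^\circ)\ge-BK$. The quantity in \eqref{eq:oracle-slice} is
therefore at most $B\{\E K/(n+1)+\PP(\cN^c)\}$.

\emph{The cost of the guard.} The guarded and oracle sets agree at $X_{n+1}$ unless
$Z_{n+1}$ is borderline or some $Z_k$ with $k<\tau^\circ$ is borderline. The first
event has probability $\E K/(n+1)$. Given the data, $\tau^\circ>k$ has probability
$W_{k+1}^\circ$, which is $\cF_{k-1}$-measurable. Given $\cF_{k-1}$, the
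observation $Z_k$ is borderline with probability at most $K/(n+2-k)\le2K/(n+1)$.
By \eqref{eq:oracle-mass}, the second event has probability at most
\[
 \PP(\cN^c)+\frac{2\,\E K}{n+1}\sum_{k\ge1}e^{-ck}
 \le\PP(\cN^c)+\frac{2\,\E K}{c\,(n+1)}.
\]
Each disagreement changes the loss by at most $B$. Adding the contributions,
\[
 \frac{p_j(\alpha_j-\Rd_j)}{B}
 \le\Bigl(2+\frac2c\Bigr)\frac{\E K}{n+1}+2e^{-cr}+4\,\PP(\cN^c),
\]
and $2+2/c\le3/c$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:nosplit}}

\begin{proof}
The summands defining $\cN$ have mean at least $2\kappa p_jB>2\gamma B$. By
Hoeffding's inequality, $\PP(\cN^c)$ is exponentially small, as is $e^{-cr}$. It
remains to bound $\E K/(n+1)$, the probability that $Z_{n+1}$ is borderline.

Suppose that $u=s(X_{n+1},y)\in[t_l^-,t_l^+]$. Then $S_l^+(u)\le B$ and
$S_l^+(u-)\ge-B$. The value $u$ is independent of $S_l$ and atomless, so $S_l$ is
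almost surely continuous at $u$. As $|S_l^+-S_l|\le B$, we get $|S_l(u)|\le2B$.

For fixed $u$, the sum $S_l(u)$ has $n$ i.i.d.\ terms bounded in absolute value by
$B$, with mean $b(u)=p_l\{\rho_l(u)-\alpha_l\}$. Since $\ell$ takes finitely many
values, none equal to $\alpha_l$, their second moment is at least some $v>0$ not
depending on $u$. We claim that, for constants $C_1,c_1>0$ and all $n\ge2$ and $u$,
\begin{equation}
 \PP\{|S_l(u)|\le2B\}\le C_1n^{-1/2}e^{-c_1nb(u)^2}.
 \label{eq:local}
\end{equation}
If $b(u)^2\ge v/2$, this follows from Hoeffding's inequality. Otherwise the terms
have variance at least $v/2$. Split the sum into two nearly equal halves. On the
event in \eqref{eq:local}, one half differs from its mean by at least
$(n|b(u)|-2B)/2$. By Hoeffding's inequality this has probability
$O(e^{-c_1nb(u)^2})$. Given that half, the other must fall in a fixed interval of
length $4B$. By the Berry--Esseen theorem this has probability $O(n^{-1/2})$,
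uniformly in $u$. This proves \eqref{eq:local}.

Summing over $l$ and $y$,
\[
 \frac{\E K}{n+1}\le C_1n^{-1/2}\sum_{l,y}
 \E\Bigl[\one\{(X,y)\in G_l\}\,
 e^{-c_1np_l^2\{\rho_l(s(X,y))-\alpha_l\}^2}\Bigr].
\]
The sum is always bounded. Under \eqref{eq:crossing}, integration by parts shows
that it is $O(n^{-1/2})$. Finally, \eqref{eq:crossing} holds whenever the monotone
function $a\mapsto\sum_y\PP\{(X,y)\in G_l,\ \rho_l(s(X,y))\le a\}$ has a finite
derivative at $\alpha_l$, which is true almost everywhere.
\end{proof}

\section{Equilibrium pruning: proof of Theorem~\ref{thm:equilibrium}}
\label{app:equilibrium}

\begin{proof}
Throughout, $n$ is sufficiently large. Note that $\varepsilon\to0$,
$\varepsilon^2=8q\log n$, and $1/H=\sqrt q\le\varepsilon$.

Let $F_j(t)=p_j\{R_j(t)-\alpha_j\}/B$. Since $\cY$ is finite and the scores are
real-valued and atomless, $F_j$ is continuous on the compact space $\Rbar^m$. Put
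$E_j(t)=|F_j(t)|$ if $t_j>-\infty$, and $E_j(t)=F_j(t)_+$ otherwise. Then
$E=\max_jE_j\le1$ is lower semicontinuous, and $\cT=\{E=0\}$. The population mean
saving is
\[
 D_j(t)=\varphi_j-F_j(t),\qquad\varphi_j=p_j\{\rho_j(\hat t_j)-\alpha_j\}/B.
\]
Here $\varphi_j$ is the value of $F_j$ at the vector that retains only slice $j$,
with threshold $\hat t_j$. Write $D_{j,k}=D_j(t^{(k)})$,
$d_{j,k}=d_j(Z_k;t^{(k)})$, $y_{j,k}=Q_{j,k}/(qW_k)$, and
$g_{j,k}=(1-y_{j,k}/H)_+$.

\emph{A good event.} Let $\widehat F_j$ be the empirical version of $F_j$ on the
$N=n-r$ correction observations. On $N$ points, the losses indexed by $t$ take at
most $(N|\cY|+1)^m$ distinct vectors of values. Symmetrization and the maximal
inequality for a finite class give
$\E\sup_t|\widehat F_j-F_j|=O(\sqrt{\log n/n})=o(\varepsilon)$. Since
$N\varepsilon^2\ge16\log^2n$, the bounded-differences inequality shows that
\begin{equation}
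 \max_j\sup_t|\widehat F_j(t)-F_j(t)|\le\varepsilon/2
 \label{eq:uniform}
\end{equation}
except with probability $O(n^{-3})$. By the Azuma--Hoeffding inequality and
$\sum_{k\ge a}w_k^2\le qW_a^2$, each of the bounds
\begin{equation}
 \Bigl|\sum_{k=a}^rw_k(d_{j,k}-D_{j,k})\Bigr|\le\varepsilon W_a,\qquad
 \Bigl|\sum_{k=a}^rw_kg_{j,k}(d_{j,k}-D_{j,k})\Bigr|\le\varepsilon W_a
 \label{eq:martingale}
\end{equation}
fails with probability at most $2e^{-\varepsilon^2/(2q)}=2n^{-4}$. Work on the
event that \eqref{eq:uniform} holds and \eqref{eq:martingale} holds for all $j$ and
$a$. Its complement has probability $O(n^{-3})$.

On this event $|\widehat D_j-D_j|\le\varepsilon$ everywhere. Also
$\varphi_j\le\varepsilon$, by the feasibility of $\hat t_j$ or the endpoint
condition. If $\hat t_j>-\infty$, then every $u<\hat t_j$ is infeasible in
\eqref{eq:union}, which gives $p_j\{\rho_j(u)-\alpha_j\}/B\ge-1/N-\varepsilon/2$.
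By continuity, $\varphi_j\ge-\varepsilon$ in that case.

\emph{The search succeeds.} Identify $\Rbar$ with $[0,1]$ by an increasing
homeomorphism. Hold the locked coordinates at $\hat t_j$. Map each unlocked
coordinate to $t_j+b_j-D_j(t)$, truncated to $[0,\hat t_j]$. By Brouwer's theorem
this map has a fixed point $t$. For unlocked $j$, we have $D_j(t)\le b_j$ unless
$t_j$ is the lower endpoint, and $D_j(t)\ge b_j$ if $t_j<\hat t_j$. If
$t_j=\hat t_j$, then $D_j(t)\ge0\ge b_j$ by \eqref{eq:safe}. So $t$ satisfies
\eqref{eq:policy}. Rounding $t$ down to the search grid leaves every
$\widehat D_j$ unchanged and preserves \eqref{eq:policy}. Thus the selected vector
satisfies, for every unlocked $j$,
\begin{equation}
 D_{j,k}\ge b_j-2\varepsilon,\qquad\text{and}\qquad
 D_{j,k}\le b_j+2\varepsilon\ \text{ unless }t_j^{(k)}=-\infty.
 \label{eq:drift}
\end{equation}
Locked groups have $D_{j,k}\ge0$. Combining these facts with the bounds on
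$\varphi_j$,
\begin{equation}
 E(t^{(k)})\le h+3\varepsilon+\Gamma_k,\qquad
 \Gamma_k:=\sum_{j\text{ locked at step }k}D_{j,k}\ge0.
 \label{eq:residual}
\end{equation}

\emph{Locked groups save little.} Fix $j$ and let $\Psi_k=qW_k(H-y_{j,k})_+^2$.
Balances are nonnegative, so
$y_{j,k+1}=(y_{j,k}+d_{j,k})/(1-q)\ge y_{j,k}+d_{j,k}$. The function
$y\mapsto(H-y)_+^2$ is non-increasing and has a $2$-Lipschitz derivative. Hence
\[
 \Psi_{k+1}\le\Psi_k-2Hw_kg_{j,k}d_{j,k}+w_k.
\]
Sum from $a$ to $r$ and use $\Psi_a\le qH^2W_a=W_a$. This gives
$\sum_{k=a}^rw_kg_{j,k}d_{j,k}\le W_a/H\le\varepsilon W_a$. By
\eqref{eq:martingale}, $\sum_{k=a}^rw_kg_{j,k}D_{j,k}\le2\varepsilon W_a$. When $j$
is rich, $g_{j,k}=0$. When it is locked, $g_{j,k}\ge1/2$ and $D_{j,k}\ge0$. At all
other steps, $g_{j,k}D_{j,k}\ge-2\varepsilon$ by \eqref{eq:drift}. The sum of
$w_kD_{j,k}$ over locked steps $k\ge a$ is therefore at most $8\varepsilon W_a$.
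Summing over $j$,
\begin{equation}
 \sum_{k=a}^rw_k\Gamma_k\le8m\varepsilon W_a\qquad\text{for every }a.
 \label{eq:locked}
\end{equation}

\emph{Part (a).} By \eqref{eq:residual} and \eqref{eq:locked} with $a=1$,
\[
 \E[E(\tilde t)]\le h+3\varepsilon+8m\varepsilon+W_{r+1}+O(n^{-3})\longrightarrow0.
\]
A lower semicontinuous function attains its infimum on a nonempty compact set. So
$\cT\ne\varnothing$, and $E$ is bounded away from zero outside any open
neighborhood of $\cT$. Markov's inequality proves (a).

\emph{Part (b).} The compact face $\{t_j=-\infty\}$ misses $\cT$, so
$E\ge2\delta$ on it for some $\delta>0$. Once $h+3\varepsilon\le\delta$, inequality
\eqref{eq:residual} shows that $t_j^{(k)}=-\infty$ forces $\Gamma_k\ge\delta$.
Together with \eqref{eq:drift}, $D_{j,k}\le1$, and $h\le1$, this gives
\[
 D_{j,k}\le-h+2\varepsilon+2\Gamma_k/\delta\qquad\text{whenever $j$ is rich.}
\]
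Let $\sigma$ be the last $k\le r+1$ with $y_{j,k}<H$. If $\sigma=r+1$, then
$Q_{j,r+1}\le HqW_{r+1}\le W_{r+1}$. Otherwise
$Q_{j,\sigma+1}\le(H+1)qW_\sigma\le4\varepsilon W_{\sigma+1}$, and $j$ is rich at
all later steps. Applying \eqref{eq:martingale} and \eqref{eq:locked} with
$a=\sigma+1$,
\[
 Q_{j,r+1}\le hW_{r+1}
 +\bigl(7\varepsilon+16m\varepsilon/\delta-h\bigr)W_{\sigma+1}\le W_{r+1},
\]
where the last step uses $\varepsilon=o(h)$. Off the good event, $Q_{j,r+1}\le1$.
Since $W_{r+1}\le e^{-qr}=n^{-2}$, identity \eqref{eq:identity} gives
$p_j\Delta_j/B\le2n^{-2}+O(n^{-3})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aldirawi and Guo(2026)]{aldirawi2026group}
T.~Aldirawi and W.~Guo.
Group-conditional conformal risk control: Exact guarantees, limits, and
overlapping extensions. arXiv:2611.10472, 2026.

\bibitem[Angelopoulos(2026)]{angelopoulos2026nonmonotonic}
A.~N. Angelopoulos.
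Conformal risk control for non-monotonic losses. arXiv:2602.20151, 2026.

\bibitem[Angelopoulos et~al.(2024)]{angelopoulos2024conformal}
A.~N. Angelopoulos, S.~Bates, A.~Fisch, L.~Lei, and T.~Schuster.
Conformal risk control. In \emph{ICLR}, 2024.

\bibitem[Bai and Ramdas(2026)]{bai2026uniform}
T.~Bai and A.~Ramdas.
A uniform improvement to conformal risk control via a generalization of e-closure.
arXiv:2610.35821, 2026.

\bibitem[Bairaktari et~al.(2025)]{bairaktari2025kandinsky}
K.~Bairaktari, J.~Wu, and Z.~S. Wu.
Kandinsky conformal prediction: Beyond class- and covariate-conditional coverage.
arXiv:2502.17264, 2025.

\bibitem[Barber et~al.(2021)]{barber2021limits}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani.
The limits of distribution-free conditional predictive inference.
\emph{Information and Inference}, 10(2):455--482, 2021.

\bibitem[Black and Perold(1992)]{black1992cppi}
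F.~Black and A.~F. Perold.
Theory of constant proportion portfolio insurance.
\emph{Journal of Economic Dynamics and Control}, 16:403--426, 1992.

\bibitem[Blot et~al.(2025)]{blot2025adaptive}
V.~Blot, A.~N. Angelopoulos, M.~I. Jordan, and N.~J.-B. Brunel.
Automatically adaptive conformal risk control. In \emph{AISTATS}, 2025.

\bibitem[Cesa-Bianchi et~al.(2004)]{cesabianchi2004generalization}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile.
On the generalization ability of on-line learning algorithms.
\emph{IEEE Transactions on Information Theory}, 50(9):2050--2057, 2004.

\bibitem[Feldman et~al.(2023)]{feldman2023online}
S.~Feldman, L.~Ringel, S.~Bates, and Y.~Romano.
Achieving risk control in online learning settings.
\emph{Transactions on Machine Learning Research}, 2023.

\bibitem[Gibbs and Cand\`es(2021)]{gibbs2021adaptive}
I.~Gibbs and E.~J. Cand\`es.
Adaptive conformal inference under distribution shift. In \emph{NeurIPS}, 2021.

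\bibitem[Gibbs et~al.(2025)]{gibbs2025conditional}
I.~Gibbs, J.~J. Cherian, and E.~J. Cand\`es.
Conformal prediction with conditional guarantees.
\emph{Journal of the Royal Statistical Society, Series B}, 2025.

\bibitem[Joshi et~al.(2025)]{joshi2025multirisk}
S.~Joshi, Y.~Sun, H.~Hassani, and E.~Dobriban.
MultiRisk: Multiple risk control via iterative score thresholding.
arXiv:2512.24587, 2025.

\bibitem[Nacu and Peres(2005)]{nacu2005fast}
\c{S}.~Nacu and Y.~Peres.
Fast simulation of new coins from old.
\emph{Annals of Applied Probability}, 15(1A):93--115, 2005.

\bibitem[Ramalingam et~al.(2025)]{ramalingam2025noregret}
R.~Ramalingam, S.~Kiyani, and A.~Roth.
The relationship between no-regret learning and online conformal prediction.
arXiv:2502.10947, 2025.

\bibitem[Vovk(2012)]{vovk2012conditional}
V.~Vovk.
Conditional validity of inductive conformal predictors. In \emph{ACML}, 2012.

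\bibitem[Wu et~al.(2016)]{wu2016conservative}
Y.~Wu, R.~Shariff, T.~Lattimore, and C.~Szepesv\'ari.
Conservative bandits. In \emph{ICML}, 2016.

\end{thebibliography}
\end{document}
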